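# A Short Proof that Projected Gradient Descent Solves the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that projected gradient descent, started at the origin, converges to the global minimizer of the trust region subproblem, under the hypotheses of Nishimura and Pathak. The proof shows that the squared distance to a minimizer, divided by one coordinate of the iterate, shrinks by a fixed factor at every step. It uses no optimality conditions and no limit points. It also yields, unconditionally, an $O(\log(1/\varepsilon))$ rate, which those authors obtained subject to a conjecture.

## 1 Introduction

A trust region method chooses each step by minimizing a quadratic model over a ball. This is the *trust region subproblem*

$$\begin{array}{ll} \text{minimize} & f(x)=(1/2)x^TAx+b^Tx \\ \text{subject to} & \|x\|\le R, \end{array} \tag{1}$$

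where $A\in\mathbf R^{n\times n}$ is symmetric, $b\in\mathbf R^n$, and $R>0$. Since $A$ may have negative eigenvalues, the problem can have saddle points and a local minimizer that is not global.

### 1.1 Previous works

The classical theory of (1) is presented in [CGT00]. The main theorem of Nishimura and Pathak [NP18, Proposition 2.7] states that projected gradient descent from the origin converges to the global minimizer if $b$ has a nonzero component along a bottom eigenvector of $A$. Beck and Vaisbourd [BV18] prove such a result for a wider family of methods. Carmon and Duchi [CD20, Proposition 3.1] give the most compact proof that we know. These proofs share one plan. They show that limit points are stationary, that the iterates obey a sign condition, and that a stationary point obeying this condition is globally optimal. The last step rests on the characterization of global minimizers by a multiplier $z$ with $A+zI\succeq0$ [CGT00, Corollary 7.2.2].

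Rates have required separate arguments. Jiang and Li [JL22] obtain local linear convergence from a Kurdyka–Łojasiewicz inequality. The global rate in [NP18] is conditional on Conjecture 3.8 of that paper, and the gradient descent rates in [CD20] concern the cubic-regularized problem.

In this paper we replace that plan by one inequality, obtained by completing a square, and one scalar recursion. Dividing the first by the second proves convergence, uniqueness of the minimizer, and a linear rate together. The characterization of minimizers, the summation of step lengths, and the analysis of subsequential limits are no longer needed.

The ingredients have precedents. Our inequality is a form of the standard three-point inequality [BT09, Lemma 2.3], strengthened by the curvature of the ball. For other uses of such curvature see [JNRS10, BPT19]. The scalar recursion is the one behind the sign condition in [NP18, CD20]. Dividing an error by the component along an extreme eigenvector is the usual device for the power method [GVL13]. Song, Xia, and Zheng [SXZ22] relate that method to projected gradient descent on a lifted version of (1). To our knowledge, the combination below is new.

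### 1.2 Notation and classical results

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B(R)$ the feasible ball, and $f^\star$ the optimal value of (1). The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_1,\dots,u_n$, and $\beta=\max_i|\lambda_i|$.

Apart from linear algebra, we use two facts. The continuous function $f$ attains its minimum on $\mathcal B(R)$, and the projection onto the ball is $\Pi_{\mathcal B(R)}(y)=y/\max\{1,\|y\|/R\}$.

## 2 Asymptotic convergence to a global minimizer

### 2.1 Projected gradient descent

For $k\ge0$, the method computes

$$y^{(k+1)}=x^{(k)}-\eta\nabla f(x^{(k)}),\qquad x^{(k+1)}=\Pi_{\mathcal B(R)}(y^{(k+1)}).$$

Our assumptions are those of [NP18].

**Assumption 2.1.** $0<\eta<1/\beta$.

**Assumption 2.2.** $x^{(0)}=0$.

Put $M=I-\eta A$ and $\mu=1-\eta\lambda_1$. Assumption 2.1 gives $0\prec M\preceq\mu I$. With $c_k=\max\{1,\|y^{(k+1)}\|/R\}$, the iteration reads

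$$c_kx^{(k+1)}=Mx^{(k)}-\eta b. \tag{2}$$

Here $c_k\ge1$, and $c_k>1$ only if $\|x^{(k+1)}\|=R$.

### 2.2 Convergence of the iterates

We first compare one step of the method with an arbitrary feasible point.

**Lemma 2.3.** *Under Assumption 2.1, for every $k\ge0$ and $w\in\mathcal B(R)$,*

$$2\eta\big(f(x^{(k+1)})-f(w)\big)+c_k\|x^{(k+1)}-w\|^2\le\mu\|x^{(k)}-w\|^2. \tag{3}$$

*Proof.* By (2), the quadratic

$$q(v)=2\eta f(v)+(v-x^{(k)})^TM(v-x^{(k)})+(c_k-1)(\|v\|^2-R^2)$$

has gradient $2(c_kv-Mx^{(k)}+\eta b)=2c_k(v-x^{(k+1)})$. Hence

$$q(x^{(k+1)})+c_k\|x^{(k+1)}-w\|^2=q(w).$$

The last term of $q$ is zero at $x^{(k+1)}$ and nonpositive at $w$. Since $0\prec M\preceq\mu I$, we get $q(x^{(k+1)})\ge2\eta f(x^{(k+1)})$ and $q(w)\le2\eta f(w)+\mu\|x^{(k)}-w\|^2$. Substituting gives (3). □

The distance to a minimizer may grow when $c_k<\mu$. However, the $u_1$-coordinate of the iterate then grows by a larger factor than the squared distance does, and it cannot exceed $R$. This gives the main theorem.

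**Theorem 2.4** ([NP18, Proposition 2.7])**.** *Suppose that Assumptions 2.1 and 2.2 hold and that $b^Tu_1\ne0$. Then (1) has a unique global minimizer $x^\star$, and $x^{(k)}\to x^\star$ and $f(x^{(k)})\downarrow f(x^\star)$.*

*Proof.* Let $x^\star$ be any global minimizer, and choose the sign of $u_1$ so that $\gamma=-\eta b^Tu_1>0$. Put $e_k=\|x^{(k)}-x^\star\|^2$ and $h_k=u_1^Tx^{(k)}$. Taking $w=x^\star$ in (3), and multiplying (2) by $u_1^T$, we obtain

$$c_ke_{k+1}\le\mu e_k,\qquad c_kh_{k+1}=\mu h_k+\gamma. \tag{4}$$

Since $h_0=0$, we have $0<h_k\le R$ for $k\ge1$. For such $k$, dividing the two relations gives

$$\frac{e_{k+1}}{h_{k+1}}\le\frac{\mu h_k}{\mu h_k+\gamma}\cdot\frac{e_k}{h_k}\le\frac{\mu R}{\mu R+\gamma}\cdot\frac{e_k}{h_k}. \tag{5}$$

Therefore $e_k\le R\,e_k/h_k\to0$. The iterates thus converge to every global minimizer, so there is only one. Finally, (3) with $w=x^{(k)}$ shows that $f(x^{(k)})$ is nonincreasing, and its limit is $f(x^\star)$ by continuity. □

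## 3 Non-asymptotic convergence guarantees

The proof of the main theorem is complete, and this section records some consequences. We keep the hypotheses of Theorem 2.4 and the notation of its proof.

At $k=0$, the relations (4) give $e_1/h_1\le\mu R^2/\gamma$. So (5) already contains a linear rate:

$$\|x^{(k)}-x^\star\|^2\le\frac{\mu R^3}{\gamma}\left(\frac{\mu R}{\mu R+\gamma}\right)^{k-1}\qquad\text{for all }k\ge1.$$

By (3), $f(x^{(k+1)})-f^\star\le\mu e_k/(2\eta)$, so the objective values converge linearly too.

A refinement of the same argument gives a bound suited to small $|b^Tu_1|$. By Theorem 2.4, $c_k$ tends to $c_\star=\max\{1,\|Mx^\star-\eta b\|/R\}$. Passing to the limit in (2),

$$c_\star x^\star=Mx^\star-\eta b, \tag{6}$$

and $c_\star>1$ only if $\|x^\star\|=R$. Multiplying (6) by $u_1^T$ gives $(c_\star-\mu)u_1^Tx^\star=\gamma$. As $u_1^Tx^\star\ge0$, it follows that $c_\star>\mu$. Write $c_\star=1+\eta z$, so that $z$ is the usual multiplier with $(A+zI)x^\star=-b$, and set

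$$\kappa=\frac{c_\star}{c_\star-\mu}=\frac{1+\eta z}{\eta(\lambda_1+z)}.$$

The next bound is a trust region counterpart of [CD20, Theorem 3.1].

**Proposition 3.1.** *Let $\varepsilon>0$ and $K=\min\{\kappa,\,4R^2/(\eta\varepsilon)\}$. Then $f(x^{(k+1)})-f^\star\le\varepsilon$ for every integer $k\ge1$ with*

$$k\ge1+K\log\frac{2R^3}{\eta^2|b^Tu_1|\,\varepsilon}.$$

*Proof.* Suppose that $f(x^{(k+1)})-f^\star>\varepsilon$, and let $1\le j\le k$. We improve the first relation of (4) in two ways.

First, by monotonicity $f(x^{(j+1)})-f^\star>\varepsilon$. Also $\mu e_j\le8R^2$, because $\mu<2$. Hence (3) gives

$$c_je_{j+1}\le\mu e_j-2\eta\varepsilon\le\Big(1-\frac{\eta\varepsilon}{4R^2}\Big)\mu e_j.$$

Second, subtracting (6) from (2) and expanding the square,

$$\mu^2e_j\ge\|c_jx^{(j+1)}-c_\star x^\star\|^2=c_jc_\star e_{j+1}+(c_j-c_\star)\big(c_j\|x^{(j+1)}\|^2-c_\star\|x^\star\|^2\big).$$

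The last product is nonnegative, since $c_j>c_\star$ forces $\|x^{(j+1)}\|=R$ and $c_\star>c_j$ forces $\|x^\star\|=R$. Thus $c_je_{j+1}\le(1-1/\kappa)\mu e_j$.

Together these give $c_je_{j+1}\le\exp(-1/K)\,\mu e_j$. Dividing by $c_jh_{j+1}\ge\mu h_j$ and iterating yields $e_k/h_k\le(\mu R^2/\gamma)\exp(-(k-1)/K)$. Using (3) once more,

$$2\eta\varepsilon<\mu e_k\le\frac{4R^3}{\eta|b^Tu_1|}\exp\Big(-\frac{k-1}{K}\Big)\le2\eta\varepsilon,$$

a contradiction. □

These rates do not use [NP18, Conjecture 3.8], and we make no claim about the conjectured inequality itself. Nor do they require knowing when the iterates reach the boundary. For completeness, we give a short proof of the boundary results as well [NP18, Corollary 3.5 and Claim 3.6].

**Proposition 3.2.** *The norms $\|x^{(k)}\|$ are nondecreasing, even if $b^Tu_1=0$. In particular, the iterates never leave the boundary after reaching it. If $\lambda_1<0$ and $b^Tu_1\ne0$, then $\|x^{(k)}\|=R$ whenever*

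$$k\ge\frac{\log\big(1+R|\lambda_1|/|b^Tu_1|\big)}{\log(1-\eta\lambda_1)}.$$

*Proof.* Choose the signs of the eigenvectors so that $-b$ lies in the cone $C=\{x: u_i^Tx\ge0\text{ for all }i\}$. The matrix $M$ maps $C$ into itself. By (2), the vectors $g^{(k)}=-\nabla f(x^{(k)})$ satisfy $g^{(0)}=-b$ and

$$c_kg^{(k+1)}=Mg^{(k)}-(c_k-1)b.$$

This identity and (2) show by induction that $g^{(k)}$ and $x^{(k)}$ lie in $C$. Their inner product is therefore nonnegative, and

$$\|x^{(k+1)}\|=\min\{R,\|x^{(k)}+\eta g^{(k)}\|\}\ge\|x^{(k)}\|.$$

Now let $\lambda_1<0$ and $b^Tu_1\neq0$, and suppose that $\|x^{(k)}\|<R$. Then $c_0=\dots=c_{k-1}=1$, so (4) gives

$$R>h_k=\gamma\,\frac{\mu^k-1}{\mu-1}=\frac{|b^Tu_1|}{|\lambda_1|}(\mu^k-1).$$

Hence $k$ is less than the stated threshold. □

## References

[BPT19] Maxim Balashov, Boris Polyak, and Andrey Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580, 2019.

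[BT09] Amir Beck and Marc Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[BV18] Amir Beck and Yakov Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization*, 28(3):1951–1967, 2018.

[CD20] Yair Carmon and John C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62(2):395–436, 2020. Numbering follows arXiv:2003.04546.

[CGT00] Andrew R. Conn, Nicholas I. M. Gould, and Philippe L. Toint. *Trust-Region Methods*. SIAM, 2000.

[GVL13] Gene H. Golub and Charles F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, fourth edition, 2013.

[JL22] Rujun Jiang and Xudong Li. Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. *Mathematics of Operations Research*, 2022. doi:10.1287/moor.2021.1243.

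[JNRS10] Michel Journée, Yurii Nesterov, Peter Richtárik, and Rodolphe Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010.

[NP18] Mark Nishimura and Reese Pathak. Projected gradient descent efficiently solves the trust region subproblem. Manuscript, June 2018.

[SXZ22] Mengmeng Song, Yong Xia, and Jinyang Zheng. On globally solving nonconvex trust region subproblem via projected gradient method. arXiv:2207.05597, 2022.
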